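# Extreme State Aggregation by Small Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme state aggregation solves an arbitrary history-based reinforcement learning problem through a surrogate MDP of bounded size. The known state maps evaluate the optimal value function, which can be far harder than acting well. We show that this can be avoided once the behavior policy that generates the data is fixed.

For every environment with discount $\gamma$ and finite action set $\mathcal A$, and every deterministic policy $\Pi$, there is a randomized automaton with $\tilde O(|\mathcal A|^2/(\varepsilon(1-\gamma)^4))$ states and a transition table of polynomial size with the following property. Under uniform exploration, every optimal policy of its surrogate MDP earns, from the start of the interaction, at least the value of $\Pi$ minus $\varepsilon$. The automaton reads only the actions taken and those recommended by $\Pi$. We assume neither that $\Pi$ is optimal nor that any value function is representable. The states store likelihood ratios in place of values. The table depends on the environment; we prove its existence and do not give an efficient method for finding it. In contrast, a map that must serve all behavior policies and time weightings can need exponentially many states or an exponentially long description, even when a constant policy is nearly optimal.

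## 1 Introduction

*Feature reinforcement learning* [Hut09] compresses the history of an agent into a state, fits a Markov decision process (MDP) to the observed state transitions, and acts on the solution of this surrogate. Hutter [Hut14, Hut16] showed that the recipe can succeed in every environment, although the state process need not be Markov. It suffices to take the rounded vector $Q^*(h,\cdot)$ as the state of history $h$. The number of states then depends only on the accuracy, the discount and the number of actions. Majeed and Hutter [MH21a, MH21b] reduced this number considerably, again with maps built from optimal values.

These theorems make the planning problem small, but say nothing about the cost of the map. This matters, because their intended use is to justify a search through a class of maps, and any class we can search consists of maps that are cheap to describe and evaluate. Optimal values can be harder to represent than optimal policies [FZ24], and in a general environment neither need be computable. A map that merely represents a good policy does not suffice, since its surrogate may recommend a bad one [LWL06; Hut14, Sec. 5]. This leaves a basic question:

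> If a cheap policy does well, is there a cheap map with few states whose surrogate MDP does equally well?

We show that the answer is yes for a given behavior policy, if the map may be randomized and value is measured from the start. Take any finite feature map $\psi$, and any behavior policy that depends only on $\psi$ and the time and gives each action probability at least $\rho>0$. Then a polynomial-size automaton reading the features and actions has a surrogate all of whose optimal policies are, up to $\varepsilon$, as good as the best policy based on $\psi$ and the time (Theorem 6). The surrogate also predicts their true value to within $\varepsilon$. If $\psi$ is the action recommended by a policy, the state map costs one call to that policy and one table lookup per step (Corollary 7). Like the theorems above, these are existence results.

After fixing the setup (Section 2), we treat an easier case, in which $\psi$ determines an optimal policy with an action gap. Here a deterministic map works at all histories (Section 3). The general case needs a different principle. The surrogate evaluates a policy correctly whenever the state records the likelihood ratio between that policy and the behavior policy (Section 4). We must record this ratio for the policy that the planner will choose, but the choice depends on what is recorded. A fixed point resolves the circularity and gives a good, nearly greedy stochastic policy (Section 5). We then modify the map so that every exactly optimal policy imitates this stochastic policy (Section 6).

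Three restrictions of the main theorem are necessary. Maps of subexponential size cannot in general serve all behavior policies and weightings. If their states record the time, as ours do, they also cannot cover all nearly optimal policies of the surrogate, or all histories (Section 7). Open questions are collected in Section 8, and notation in Appendix A.

Guarantees for non-Markov aggregation usually depend on the variation of $Q^*$ within a state [AHL16, Hut14, DVZ22] or on other structure in the environment [EVM26]. Our main theorem has no such condition. Its ingredients have the following precedents.

- Conditioning on a likelihood ratio is the idea behind propensity scores [RR83]. Related ideas are used to evaluate a *fixed* policy off-policy [Row20, PH23].
- Brouwer's theorem has been used to obtain fixed points of value-based methods for *fixed* features [dFVR00, PP02]. Here the features themselves are part of the fixed point.
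- Turning a mixed solution into strict choices by small random incentives is Harsanyi's purification [Har73]. We cannot alter the rewards, so the map has to create the incentives.
- Section 3 replaces accuracy by calibration, in the spirit of [HKRR18].

## 2 Feature Maps and Surrogate MDPs

We use the framework of [Hut14]. Capital $V,Q$ refer to the environment and lower-case $v,q$ to the surrogate.

**Agent-environment setup.** Actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R\subset[0,1]$ are finite sets, with $|\mathcal A|\ge2$. At time $t$ the agent sees $h_t=o_1r_1a_1\dots o_tr_t$ and chooses $a_t$. The environment is an initial law together with an arbitrary kernel $P(o_{t+1}r_{t+1}|h_ta_t)$. Let $0\le\gamma<1$ and $H:=1/(1-\gamma)$. The *start value* of a policy $\Pi$ is
$$V^\Pi:=\mathbb E_P^\Pi\Big[\sum_{t\ge1}\gamma^{t-1}r_{t+1}\Big].$$
The optimal values at a history satisfy $V^*(h)=\max_aQ^*(h,a)$ and $Q^*(h_t,a)=\mathbb E[r_{t+1}+\gamma V^*(h_{t+1})|h_ta]$.

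**Features and behavior.** Fix any map $\psi$ from histories to a set of $m$ features, and write $x_t:=\psi(h_t)$. A policy is *reactive* if its action distribution depends only on $(t,x_t)$. Since $\psi$ may inspect the whole history, every deterministic policy $\Pi$ is reactive for $\psi:=\Pi$.

A stochastic reactive policy is a mixture of deterministic ones: draw an action for each $(t,x)$ in advance. The deterministic ones form a compact set on which the start value is continuous. So there is a best reactive policy, and it can be taken deterministic.

Data come from a reactive *behavior policy* $b$ with $b_t(a|x)\ge\rho>0$. Uniform exploration is the simplest example.

**From histories to MDPs.** A *state map* $\phi$ assigns to $h_t$ a state $s_t$ in a finite set $\mathcal S$. It may use private coin flips. If these are regarded as an extra component of the observations, $\phi$ is a deterministic map as in [Hut14].

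Let $P_B$ and $\mathbb E_B$ refer to the process in which $b$ chooses the actions and $\phi$ runs alongside. We drop states that never occur under $P_B$; as $\rho>0$, no policy reaches them. Following [Hut14, Sec. 7], the *surrogate MDP* is
$$p(s'r'|sa):=\sum_t w_t(sa)\,P_B(s_{t+1}=s',\,r_{t+1}=r'\mid s_t=s,\,a_t=a).\tag{1}$$
The weights $w_t(sa)$ form a distribution on the times at which $(s,a)$ can occur. We start $p$ from the true law of $s_1$.

A policy $\pi$ on $\mathcal S$ has start value $v^\pi$ in $p$. It has start value $V^\pi$ in $P$, where it is executed as $a_t\sim\pi(\cdot|s_t)$. We write $v^*(s)$ and $q^*(s,a)$ for the optimal values of $p$, and $v^*$ for its optimal start value. The Bellman equation gives
$$v^*-v^\pi=\mathbb E_p^\pi\Big[\sum_{t\ge1}\gamma^{t-1}\big(v^*(s_t)-q^*(s_t,a_t)\big)\Big].\tag{2}$$
A policy is *$\tau$-greedy* if in each state it uses only actions with $q^*(s,a)\ge v^*(s)-\tau$. It is *optimal* if it is $0$-greedy.

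**Example.** Let $\mathcal A=\{0,1\}$, $\gamma>1/3$ and $r_{t+1}=\frac14a_t+\frac34(1-a_{t-1})$, with $a_0:=0$. Always playing $0$ is optimal, so a single state represents the optimal policy. Under uniform exploration and action-independent weights, however, the one-state surrogate credits action $1$ with an extra $\frac14$ and always plays it. $\diamond$

**Automata.** An *automaton of depth $L$* has disjoint layers $\mathcal S_1,\dots,\mathcal S_L$, followed by one absorbing state $\dagger$. It draws
$$s_1\sim K(\cdot|x_1),\qquad s_{t+1}\sim K(\cdot|s_t,a_t,x_{t+1}),$$
with $s_t\in\mathcal S_t$ for $t\le L$. It sees observations and rewards only through $\psi$.

Each state other than $\dagger$ determines the time. The weights in (1) therefore affect only the rewards at $\dagger$, and we fix them arbitrarily. At all other states, $p$ is the limit of the transition frequencies over independent runs of $b$.

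**More notation.** $[\![\cdot]\!]$ is the indicator function and $z_+:=\max\{z,0\}$. The symbol $\tilde O$ hides factors polylogarithmic in $H$, $1/\varepsilon$, $|\mathcal A|$ and $1/\rho$.

## 3 Exact Aggregation for Representable $\Pi^*$

Theorem 9 of [Hut14] assumes that both $\Pi^*$ and (approximately) $V^*$ are functions of the state. The second assumption can be replaced by a register that tracks $V^*$ only on average.

**Theorem 1 ($\phi\Pi*$).** *Suppose a policy $\Pi^*$ that is optimal at all histories is a function of $\psi(h)$. For the given behavior policy $b$ and any $\delta>0$ there is a deterministic map $s_t=(x_t,k_t)$ of the form*
$$k_1=f_0(x_1),\qquad k_{t+1}=f_t(s_t,a_t,x_{t+1}),\qquad k_t\in\{0,\dots,\lfloor H/\delta\rfloor\},$$
*such that the following holds for all weights in (1).*

*(i) For all $s,a$ we have $|v^*(s)-q^*(s,a)-\bar\Delta(s,a)|\le2\delta H$, where*
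$$\bar\Delta(s,a):=\sum_tw_t(sa)\,\mathbb E_B[V^*(h_t)-Q^*(h_t,a)\mid s_t=s].$$

*(ii) If $V^*(h)-Q^*(h,a)>2\delta H$ for all $h$ and all $a\ne\Pi^*(h)$, then the optimal policy of $p$ agrees with $\Pi^*$ at every history that can occur.*

**Proof.** Define the register forward in time:
$$k_1:=\big\lfloor\mathbb E_B[V^*(h_1)|x_1]/\delta\big\rfloor,\qquad k_{t+1}:=\big\lfloor\mathbb E_B[V^*(h_{t+1})\mid s_t,a_t,x_{t+1}]/\delta\big\rfloor.$$
Put $\bar v(x,k):=\delta k$. Each state is a function of the variables conditioned on in its definition. The tower property therefore gives
$$\mathbb E_B[V^*(h_t)-\bar v(s_t)\mid s_t]\in[0,\delta),\qquad\mathbb E_B[V^*(h_{t+1})-\bar v(s_{t+1})\mid s_t,a_t]\in[0,\delta).$$
Given $s_t$, the action $a_t$ is independent of $h_t$. Hence $\mathbb E_B[r_{t+1}+\gamma\bar v(s_{t+1})\mid s_t=s,a_t=a]$ is within $\delta$ of
$$\bar v(s)-\mathbb E_B[V^*(h_t)-Q^*(h_t,a)\mid s_t=s].$$
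Averaging over $t$ yields
$$\Big|\sum_{s'r'}p(s'r'|sa)[r'+\gamma\bar v(s')]-\bar v(s)+\bar\Delta(s,a)\Big|\le\delta.\tag{3}$$
Now $\bar\Delta\ge0$, with equality for the action of $\Pi^*$. So the Bellman optimality operator of $p$ moves $\bar v$ by at most $\delta$, and $|v^*(s)-\bar v(s)|\le\delta H$ for all $s$. Inserting this in (3) gives
$$|q^*(s,a)-\bar v(s)+\bar\Delta(s,a)|\le\delta+\gamma\delta H=\delta H.$$
This proves (i). Under the assumption of (ii), part (i) gives $q^*(s,a)<v^*(s)$ for every action other than that of $\Pi^*$. ∎

The function $V^*$ enters only through the tables $f_t$, each with at most $m|\mathcal S||\mathcal A|$ entries. The map never evaluates it on a history.

The proof uses both the optimality of $\Pi^*$ and the gap. Without a gap, the planner may pick an action that is harmless on average under $b$ but bad on the histories its own policy visits. The next three sections remove both assumptions.

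## 4 Aggregation by Likelihood Ratios

From here through Section 6, all state maps are automata. Call a state *plain* if it determines the current time $t$ and feature $x$. For a plain state write $b(a|s):=b_t(a|x)$.

**Some lemmas.** The first lemma gives a condition under which $p$ evaluates a policy correctly. The condition does not mention rewards.

**Lemma 2 (Balance).** *Let $\pi$ be a policy on $\mathcal S$, let $t\le L$, and let $0<\delta\le1/L$. Suppose all initial states are plain, and let $F:\mathcal S\to[0,\infty)$ equal $1$ on them. Call a transition $(s,a,s')$ balanced if $s$ and $s'$ are plain and*
$$e^{-\delta}F(s')\le F(s)\frac{\pi(a|s)}{b(a|s)}\le e^{\delta}F(s').$$
*If each of the first $t-1$ transitions is unbalanced with $P_B$-probability at most $\zeta$, then*
$$\big|\mathbb E_P^\pi[r_{t+1}]-\mathbb E_p^\pi[r_{t+1}]\big|\le4\delta L+2L\zeta\rho^{-L}.$$

**Proof.** For $s\in\mathcal S_i$ let $\bar b(a|s):=P_B(a_i=a|s_i=s)$. This is at least $\rho$, and equals $b(a|s)$ for plain $s$. Consider two processes: $P$ under $b$, and $p$ under $\bar b$. By (1) and induction on $i\le L$, the tuple $(s_i,a_i,s_{i+1},r_{i+1})$ has the same law in both.

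In either process let $W$ be the likelihood ratio of the first $t$ actions under $\pi$ against that process's behavior policy. Then $W\le\rho^{-L}$ and $\mathbb E[W]=1$, and the expected reward under $\pi$ is $\mathbb E[Wr_{t+1}]$. Put
$$\widehat W:=\min\Big\{F(s_t)\frac{\pi(a_t|s_t)}{\bar b(a_t|s_t)},\ \rho^{-L}\Big\}.$$
If the first $t-1$ transitions are balanced, then $e^{-\delta L}W\le\widehat W\le e^{\delta L}W$. In either process this fails with probability at most $L\zeta$. So in either process
$$\big|\mathbb E[Wr_{t+1}]-\mathbb E[\widehat Wr_{t+1}]\big|\le e^{\delta L}-1+L\zeta\rho^{-L}\le2\delta L+L\zeta\rho^{-L}.$$
Finally, $\mathbb E[\widehat Wr_{t+1}]$ is the same in both, because it depends only on the law of $(s_t,a_t,r_{t+1})$. ∎

**Lemma 3 (Perturbation).** *Let two automata have the same states, and let corresponding entries of their kernels agree up to a factor $e^{\pm\lambda}$. Then their functions $q^*$ differ by at most $2\lambda LH^2$, and their optimal start values $v^*$ by at most $3\lambda LH^2$. For each $\pi$, the two values $V^\pi$ differ by at most $\lambda LH$.*

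**Proof.** A run makes at most $L$ nontrivial draws from $K$. Under $b$, or under a fixed $\pi$, the two laws of a run thus agree up to a factor $e^{\pm\lambda L}$, and their total variation distance is at most $\lambda L$. This gives the claim about $V^\pi$.

The conditional laws in (1) agree up to $e^{\pm2\lambda L}$, so they are within total variation $2\lambda L$. Since $r'+\gamma v^*(s')\in[0,H]$, the Bellman backups differ by at most $2\lambda LH$, and contraction gives the claim about $q^*$. The change in the initial law adds at most $\lambda H$ to the difference in $v^*$. ∎

**Parameters.** Given $0<\varepsilon\le1$, set
$$\alpha:=\frac{\varepsilon}{21H},\qquad L:=\min\{i\ge1:\gamma^i\le\alpha\},\qquad\delta:=\frac\alpha L,$$
$$\eta:=\frac{\alpha\rho^L}{3L},\qquad J:=\Big\lceil\frac1\delta\ln\frac{|\mathcal A|}{\delta\rho}\Big\rceil.$$
Then $L=\tilde O(H)$ and $J=\tilde O(H^2/\varepsilon)$. The steps after time $L$ contribute at most $\alpha H$ to any start value. For $\zeta\le3\eta$, the bound in Lemma 2 is at most $6\alpha$.

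A *table* $\beta$ on a finite set $\mathcal U$ assigns to each $u\in\mathcal U$ a distribution on actions with $\beta(a|u)\ge\delta/|\mathcal A|$.

**Lemma 4 (Fixed point).** *Let $\tau>0$, and let the real numbers $g_\beta(u,a)$ depend continuously on the table $\beta$. Then there is a table $\beta$ such that for every $u$, the distribution $\beta(\cdot|u)$ gives mass at least $1-\delta$ to the actions with $g_\beta(u,a)>\max_{a'}g_\beta(u,a')-\tau$.*

**Proof.** Let $G_\beta(u,a):=(g_\beta(u,a)-\max_{a'}g_\beta(u,a')+\tau)_+$, whose sum over $a$ is at least $\tau$. Then
$$\beta\ \mapsto\ \frac{\delta}{|\mathcal A|}+(1-\delta)\frac{G_\beta(u,a)}{\sum_{a'}G_\beta(u,a')}$$
maps the compact convex set of tables continuously into itself. Brouwer's theorem gives a fixed point, which has the stated property. ∎

## 5 Self-Consistent Aggregation

Fix a deterministic reactive policy $\Pi$, with action $\Pi_t(x)$. We build an automaton with two counters. One records the likelihood ratio of $\Pi$, and the other that of a table $\beta$.

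**The automaton $\phi_\beta$.** Its states at time $t\le L$ are the *cores* $u=(t,x,y,z)$, where $x$ is the current feature and
$$y\in\{-\infty,0,1,\dots,(t-1)J\},\qquad z\in\{-(t-1)J,\dots,(t-1)J\}.$$
Let $\beta$ be a table on the cores. The counters start at $y=z=0$. After action $a$, the *normal update* is
$$y':=\begin{cases}y+\Big\lceil\dfrac1\delta\ln\dfrac1{b_t(a|x)}\Big\rceil&\text{if }a=\Pi_t(x),\\[1ex]-\infty&\text{otherwise,}\end{cases}\qquad z':=z+\Big\lfloor\frac1\delta\ln\frac{\beta(a|u)}{b_t(a|x)}+U\Big\rfloor,\tag{4}$$
where $U$ is a fresh uniform variable on $[0,1)$. The choice of $J$ keeps both counters in range. With probability $\eta$ the automaton instead *scrambles*: it draws $(y',z')$ uniformly from the range for time $t+1$.

Normal updates are balanced for $\beta$ with $F=e^{\delta z}$. They are also balanced for $\Pi$ with $F=e^{\delta y}$.

The purpose of scrambling is continuity. Each entry of $K$ is continuous in $\beta$, and is either zero for all $\beta$ or positive for all $\beta$. So the set of states that can occur does not depend on $\beta$, and $q^*$ is continuous in $\beta$ by Lemma 3. We regard $\beta$ as a policy on $\mathcal S$ by letting it act optimally at $\dagger$.

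**Theorem 5 ($\phi\beta$).** *For every environment, the automata $\phi_\beta$ built from $b$ and $\Pi$ have the following properties.*

*(i) For every table $\beta$,*
$$|V^\beta-v^\beta|\le7\alpha H\qquad\text{and}\qquad V^\beta\ge V^\Pi-(v^*-v^\beta)-14\alpha H.$$

*(ii) There is a table with $v^*-v^\beta\le2\alpha H$, and hence $V^\beta\ge V^\Pi-\varepsilon$.*

**Proof.** (i) Apply Lemma 2 with $\zeta=\eta$ for each $t\le L$. Summing with discounts and adding $\alpha H$ for later times gives $|V^\beta-v^\beta|\le7\alpha H$. The same argument for the policy that follows $\Pi$ on the cores gives $v^*\ge V^\Pi-7\alpha H$. Combining the two proves the second inequality.

(ii) Apply Lemma 4 with $\tau=\alpha$ and $g_\beta=q^*$, setting $g_\beta=0$ on cores that cannot occur. At each core, the mean of $v^*(u)-q^*(u,a)$ under $\beta$ is at most $\alpha+\delta H$. By (2),
$$v^*-v^\beta\le\alpha H+L\delta H=2\alpha H.\qquad∎$$

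**Discussion.** Given $\beta$ and $\Pi$, the map $\phi_\beta$ does not depend on $P$, and the term $v^*-v^\beta$ can be computed from the surrogate. Part (i) is therefore a guarantee that can be checked within the reduced model, unlike uniformity of $Q^*$ (cf. [Hut14, Sec. 8]).

The theorem does not yet cover the optimal policies of $p$. At the fixed point several actions may be tied, and the counter $z$ vouches only for the particular mixture $\beta$.

## 6 Extreme Aggregation

We now come to the main result.

**Theorem 6 (Extreme automaton).** *Let $P$ be any environment, $\psi$ any map with $m$ features, $b$ any reactive behavior policy with action probabilities at least $\rho>0$, and $0<\varepsilon\le1$. There is a randomized automaton, depending on all of these and on $\gamma$, such that every optimal policy $\pi^*$ of its surrogate MDP satisfies*
$$V^{\pi^*}\ge\max_{\Pi\ \mathrm{reactive}}V^\Pi-\varepsilon\qquad\text{and}\qquad|V^{\pi^*}-v^*|\le\varepsilon.$$
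*The automaton has $\tilde O(m|\mathcal A|H^7/\varepsilon^2)$ states, and $\tilde O(m|\mathcal A|H^4/\varepsilon)$ states if $b$ is uniform. Its transition probabilities are binary fractions with $O(L\log(m|\mathcal A|/\rho)+\log(H/\varepsilon))$ digits, where $L=\tilde O(H)$.*

We will attach to each core a label drawn from $\beta$, and arrange that the surrogate sees a tiny bonus for playing the label. To create the bonus, we need two states with different surrogate values. If the rewards allow no such pair from some time on, that part of the problem turns out to be trivial.

**Proof.** Let $\Pi$ be a best deterministic reactive policy. In addition to the parameters of Section 4, set
$$\sigma:=\frac{\alpha\rho^L}{(m|\mathcal A|)^L},\qquad\kappa:=\frac{\eta\sigma}{2L},\qquad\tau:=\frac{\alpha\kappa\sigma}{32}.$$
We first construct an automaton with real probabilities that works for all $\tau$-greedy policies, and round it at the end.

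**(a) Informative times.** Let $\xi_t:=x_1a_1\dots x_t$. For $t\le L$ define
$$\mu_t(\xi,a):=P_B(\xi_t=\xi,a_t=a),\qquad\bar r_t(\xi,a):=\mathbb E_B[r_{t+1}\mid\xi_t=\xi,a_t=a],$$
$$c_t:=\max_a\mathbb E_B[r_{t+1}\mid a_t=a].$$
Call $t$ *informative* if some pair $(\xi,a)$ satisfies
$$\mu_t(\xi,a)\big(\bar r_t(\xi,a)-c_t\big)>\sigma.$$
Let $T\le L$ be the last informative time, and let $(\xi^\circ,a^\circ)$ be such a pair at time $T$. If there is no informative time, put $T:=0$.

**(b) The automaton.** Extend each core by a bit that says whether $\xi_t$ is a prefix of $\xi^\circ$. This bit can be updated from the action and the next feature. Let $\beta$ be a table on the extended cores of times $t\le T$. Besides $\dagger$, the states are:

- for $t\le T$, the plain states $(u,\ell)$, consisting of a core $u$ and a *label* $\ell\in\mathcal A$;
- for $2\le t\le T$, two states $\oplus_t$ and $\ominus_t$;
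- for $T<t\le L$, a single state $\langle t\rangle$.

Whenever a core $u$ is entered, including at time 1, its label is drawn afresh from $\beta(\cdot|u)$. From $(u,\ell)$ at time $t<T$, after action $a$, exactly one of the following happens.

1. With probability $\kappa$, the automaton moves to $\oplus_{t+1}$ or $\ominus_{t+1}$. The conditional probability of $\oplus_{t+1}$ is $\frac12\big(1+[\![a=\ell]\!]-\beta(a|u)\big)$.
2. With probability $\eta\,[\![t+1=T\text{ and }\xi_T=\xi^\circ]\!]$, it moves to $\oplus_T$.
3. With probability $\eta$, it scrambles the two counters.
4. Otherwise it makes the normal update (4).

For $t<T$, state $\oplus_t$ always moves to $\oplus_{t+1}$, and $\ominus_t$ to $\ominus_{t+1}$. From time $T$ on, the next layer has only one state.

Again every entry of $K$ is continuous in $\beta$ and is either always zero or always positive. So $q^*$ is continuous in $\beta$. If $T\le1$, take any $\beta$ and skip (c) and (d).

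**(c) The surrogate prefers $\oplus$ to $\ominus$.** Under $P_B$ the history is independent of the automaton's coins. Given the entire history and the core $u$ at time $t$, the label thus has law $\beta(\cdot|u)$, and $[\![a_t=\ell]\!]-\beta(a_t|u)$ has mean zero. Move 1 therefore feeds $\oplus$ and $\ominus$ equally.

Consequently, given the entire history, each of $\oplus_t$ and $\ominus_t$ has probability
$$\kappa_t:=\tfrac12\big(1-(1-\kappa)^{t-1}\big)\le\eta\sigma/4,$$
with one exception. State $\oplus_T$ has probability $\kappa_T+\eta'[\![\xi_T=\xi^\circ]\!]$, where $\eta':=\eta(1-\kappa)^{T-2}\in[\eta/2,\eta]$.

Being in one of these states other than $\oplus_T$ is independent of the history, so the best mean reward there is $c_t$. At $\oplus_T$, the mean reward of $a^\circ$ exceeds $c_T$ by
$$\frac{\kappa_T\,\mathbb E_B\big[(r_{T+1}-c_T)[\![a_T=a^\circ]\!]\big]+\eta'\mu_T(\xi^\circ,a^\circ)\big(\bar r_T(\xi^\circ,a^\circ)-c_T\big)}{\kappa_TP_B(a_T=a^\circ)+\eta'\mu_T(\xi^\circ,a^\circ)}\ \ge\ \frac{-\eta\sigma/4+\eta\sigma/2}{2\eta}=\frac\sigma8.$$
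The transitions from all these states ignore the action, and $\oplus_T$ and $\ominus_T$ have the same successor. Hence for every $\beta$,
$$D_t:=v^*(\oplus_t)-v^*(\ominus_t)\ge\gamma^{T-t}\sigma/8\qquad(2\le t\le T).\tag{5}$$

**(d) Greedy policies follow the label.** Let $t<T$. Given the core and the action, the $P_B$-law of the next feature and reward does not depend on the label. The kernel depends on the label only by shifting mass $\kappa/2$ from $\ominus_{t+1}$ to $\oplus_{t+1}$ when $a=\ell$. So
$$q^*((u,\ell),a)=g_\beta(u,a)+[\![a=\ell]\!]\,\gamma\kappa D_{t+1}/2,$$
where $g_\beta$ is independent of $\ell$ and continuous in $\beta$. By (5) and $\gamma^{T-t}\ge\gamma^{L-1}>\alpha$, the bonus for $a=\ell$ is at least $\alpha\kappa\sigma/16=2\tau$.

Set $g_\beta:=0$ on cores of time $T$ and on cores that cannot occur, and choose $\beta$ by Lemma 4. At any core of time $t<T$, with probability at least $1-\delta$ the label satisfies $g_\beta(u,\ell)>\max_ag_\beta(u,a)-\tau$. Such a label beats every other action by more than $\tau$, so every $\tau$-greedy policy plays it.

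**(e) Rewards up to time $T$.** Let $\pi$ be $\tau$-greedy. Let $\pi_\beta$ draw a fresh action from $\beta(\cdot|u)$ at plain states before time $T$, and agree with $\pi$ elsewhere.

In both $P$ and $p$, the label of a newly entered core $u$ has law $\beta(\cdot|u)$ given the past. By (d), the action of $\pi$ before time $T$ therefore has a law within total variation $\delta$ of $\beta(\cdot|u)$. Given the action, the label affects the next step only through move 1. So in either process we can couple the runs of $\pi$ and $\pi_\beta$ such that all rewards up to $r_{T+1}$ agree, except with probability $L(\delta+\kappa)\le2\alpha$.

Apply Lemma 2 to $\pi_\beta$, with $F=e^{\delta z}$ on plain states. A transition before time $T$ can be unbalanced only if move 1 has occurred by then, or if the transition is move 2 or 3. This has probability at most $\kappa L+2\eta\le3\eta$. Hence
$$\big|\mathbb E_P^\pi[r_{t+1}]-\mathbb E_p^\pi[r_{t+1}]\big|\le2\alpha+6\alpha+2\alpha=10\alpha\qquad(t\le T).\tag{6}$$

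Next let $\pi_0$ follow $\Pi$ at plain states and act optimally elsewhere. In $P$ it agrees with $\Pi$ through time $T$, except with probability $\kappa L+\eta\le\alpha$. Lemma 2 with $F=e^{\delta y}$ gives
$$\mathbb E_P^\Pi[r_{t+1}]\le\mathbb E_p^{\pi_0}[r_{t+1}]+7\alpha\qquad(t\le T).\tag{7}$$

**(f) Rewards after time $T$.** Let $T<t\le L$. In $p$ the state is $\langle t\rangle$. There $\pi_0$ earns $c_t$ in expectation, and $\pi$ earns between $c_t-\tau$ and $c_t$.

In $P$, both $\Pi$ and $\pi$ see the history only through features and actions. After averaging over the automaton's coins, the likelihood ratio of either policy against $b$ is thus a function $W(\xi_t,a_t)\le\rho^{-L}$. For either policy,
$$\mathbb E_P[r_{t+1}]-c_t=\sum_{\xi,a}W(\xi,a)\,d(\xi,a),\qquad d(\xi,a):=\mu_t(\xi,a)\big(\bar r_t(\xi,a)-c_t\big).$$
Since $t$ is not informative, the positive terms $d(\xi,a)$ total at most $(m|\mathcal A|)^L\sigma=\alpha\rho^L$. Both policies therefore earn at most $c_t+\alpha$.

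For $\pi$, the ratio $W$ vanishes unless $\mathbb E_B[r_{t+1}|a_t=a]\ge c_t-\tau$. The sum of $d(\xi,a)$ over these actions and all $\xi$ is at least $-\tau$. Its negative terms thus total at most $\tau+\alpha\rho^L\le2\alpha\rho^L$ in absolute value, and $\pi$ earns at least $c_t-2\alpha$.

So (6) and (7) hold for all $t\le L$. Sum them with discounts and add $\alpha H$ for later times. Together with $v^*-v^\pi\le\tau H\le\alpha H$ from (2), this gives
$$|V^\pi-v^*|\le12\alpha H\qquad\text{and}\qquad v^*\ge v^{\pi_0}\ge V^\Pi-8\alpha H.\tag{8}$$

**(g) Size and rounding.** Each counter has $O(LJ)$ values, so $|\mathcal S|=O(m|\mathcal A|L^3J^2)$. If $b$ is uniform, normal updates produce only one finite value of $y$ at each time. We then restrict $y$ to that value and $-\infty$, which gives $|\mathcal S|=O(m|\mathcal A|L^2J)$. These are the stated bounds.

Every nonzero entry of $K$ is at least $K_{\min}:=\kappa\delta/(2|\mathcal A||\mathcal S|)$. Put $\lambda:=\tau/(4LH^2)$. We can round each row of $K$ to a distribution with $O(\log(1/(\lambda K_{\min})))$ binary digits, keeping zeros and changing every other entry by a factor within $e^{\pm\lambda}$. This is the stated number of digits.

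By Lemma 3, rounding changes $q^*$ by at most $\tau/2$. Every optimal policy of the rounded surrogate is therefore $\tau$-greedy for the original one, and satisfies (8). Rounding changes its true value and $v^*$ by at most $\alpha H$ each. Thus for the rounded automaton,
$$V^{\pi^*}\ge V^\Pi-21\alpha H=V^\Pi-\varepsilon\qquad\text{and}\qquad|V^{\pi^*}-v^*|\le14\alpha H\le\varepsilon.\qquad∎$$

**Corollary 7 (Cost of $\phi$).** *Let $P$ be any environment, $\Pi$ any deterministic history-based policy, and $0<\varepsilon\le1$. Under uniform exploration there is a randomized map with $\tilde O(|\mathcal A|^2H^4/\varepsilon)$ states such that every optimal policy of its surrogate has start value at least $V^\Pi-\varepsilon$ in $P$. The map is specified by $\Pi$ and $\mathrm{poly}(|\mathcal A|,H,1/\varepsilon)$ further bits. Each state update takes one evaluation of $\Pi$ and $\mathrm{poly}(|\mathcal A|,H,1/\varepsilon)$ further bit operations.*

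**Proof.** Apply Theorem 6 with $\psi:=\Pi$ and $\rho=1/|\mathcal A|$. Then $m\le|\mathcal A|$ and $\Pi$ is reactive. An update evaluates $\Pi$ and samples from one row of $K$. ∎

**Discussion.** Taking $\Pi=\Pi^*$ gives an $\varepsilon$-optimal start value with a number of states polynomial in $|\mathcal A|$. The bounds of [Hut14, MH21b] for the original action set are exponential in $|\mathcal A|$, though they hold for deterministic maps, all data distributions and all histories.

More importantly, $\Pi$ can be the best policy within a computational budget, such as a bound on circuit size. The maps within that budget plus a polynomial overhead then include one whose surrogate competes with every policy in the budget. This holds even if $Q^*$ is incomputable. Conversely, a surrogate policy is computed by the map followed by a lookup. Up to this overhead, a good state map is therefore exactly as expensive as a good policy.

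## 7 Lower Bounds

Theorem 6 fixes the behavior policy, concerns exactly optimal policies of $p$, and compares start values. We now show why.

Let $\mathcal A=\mathcal O=\{0,1\}$, $\mathcal R=\{0,\frac12,1\}$, $\gamma=1-1/n$ and $\psi(h_t)=o_t$. Maps in this section are arbitrary and may be randomized. Call a map *clocked* if a state assigned to a history of length $t\le n+1$ is never assigned to a history of another length. The automata of Theorem 6 are clocked, since $L>n+1$.

We use the following case of Borell's reverse hypercontractive inequality [Bor82, MORSS06]. Let $c$ be uniform on $\{0,1\}^n$, and obtain $o$ from $c$ by flipping each bit independently with probability $\frac14$. Then for all $f,g\ge0$,
$$\mathbb E[f(c)g(o)]\ge\big(\mathbb E\sqrt f\big)^2\big(\mathbb E\sqrt g\big)^2.\tag{9}$$

**Theorem 8 (Limits of small $\phi$).** *Let $n$ be sufficiently large, $M:=\lceil e^{n/100}\rceil$ and $\Pi\equiv0$. Let $\Phi$ be any set of at most $2^{M-2}$ maps, each with at most $M$ states. For each of the following statements there is an environment in which it holds.*

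*(i) The start value of $\Pi$ is within $2e^{-n/50}$ of optimal. For every $\phi\in\Phi$ there are a reactive behavior policy with $\rho=\frac14$, weights in (1), and an optimal policy $\pi^*$ of the surrogate with $V^{\pi^*}\le V^\Pi-\frac1{10}$. For clocked $\phi$, all weights and all optimal policies fail under that behavior policy.*

*(ii) $V^\Pi\ge\frac14$. Under uniform exploration, every clocked $\phi\in\Phi$ has a policy $\pi$ with $v^\pi\ge v^*-2^{-n/2}$ and $V^\pi=0$.*

*(iii) Under uniform exploration, for every clocked $\phi\in\Phi$ there is a history (including the map's coins) from which $\Pi$ earns $\frac12$ and every optimal policy of the surrogate earns $0$.*

**Proof.** In all three environments the observations are independent fair bits, and every reward except $r_{n+2}$ is zero. The interaction up to $a_{n+1}$ thus does not depend on how $r_{n+2}$ is defined. Note that $\gamma^n\ge\frac14$.

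In each part we associate with each relevant $\phi$ a set $C_\phi\subseteq\{0,1\}^n$ of density at least $\frac12$, defined without reference to $r_{n+2}$. Draw $M$ independent uniform strings. They miss some $C_\phi$ with probability at most $|\Phi|2^{-M}\le\frac14$, and they include $0^n$ with probability less than $\frac12$. So there is a set $C$ of at most $M$ strings that meets every $C_\phi$ and omits $0^n$. We define $r_{n+2}$ from $C$.

**(i)** Let $\theta:=e^{-n/32}$. For $o\in\{0,1\}^n$, let $g_s(o)$ be the probability that $s_{n+1}=s$ when the first $n$ observations are $o$ and the first $n$ actions are set to $0$. Let $\bar g_s$ be its uniform average. Let $\nu_c$ be the law of $c$ with each bit flipped with probability $\frac14$, and put
$$G_s(c):=\sum_o\nu_c(o)g_s(o),\qquad Z(c):=\sum_s\bar g_s\,[\![G_s(c)\le2\theta]\!].$$

Let $f$ be the indicator of $\{G_s\le2\theta\}$. Since $\sqrt{g_s}\ge g_s$, inequality (9) gives $2\theta\,\mathbb Ef\ge(\mathbb Ef)^2\bar g_s^2$. Hence $\bar g_s\,\mathbb Ef\le\sqrt{2\theta}$, and
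$$\mathbb EZ\le M\sqrt{2\theta}\le\tfrac1{20}$$
for large $n$. By Markov's inequality, $C_\phi:=\{c:Z(c)\le\frac1{10}\}$ has density at least $\frac12$.

Call $o$ *bad* if it lies within Hamming distance $3n/8$ of $C$. Let $r_{n+2}:=0$ if any of $a_1,\dots,a_n$ is $1$. Otherwise let
$$r_{n+2}:=\begin{cases}[\![o_1\dots o_n\text{ is not bad}]\!]&\text{if }a_{n+1}=0,\\ \frac12&\text{if }a_{n+1}=1.\end{cases}$$
By Hoeffding's inequality, the bad strings have density at most $M\theta\le2e^{-n/50}$. No policy earns more than $\gamma^n$, so $\Pi$ is as close to optimal as claimed, and $V^\Pi\ge0.95\gamma^n$.

Given $\phi$, pick $c\in C\cap C_\phi$. At times $t\le n$, let $b$ play $0$ with probability $\frac34$ if $o_t=c_t$ and with probability $\frac14$ otherwise. At later times let $b$ be uniform. Under $b$, observations $o$ together with $n$ zero actions have probability $2^{-n}\nu_c(o)$.

By Hoeffding's inequality again, $\nu_c$ gives mass at most $\theta$ to strings that are not bad. So, up to a common positive factor, the mean reward in state $s$ at time $n+1$ is at most $\theta$ for action $0$ and equals $G_s(c)/2$ for action $1$.

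Choose the weights as follows. If a state can occur after time $n+1$, put all its weight on such a time. These states have zero reward and lead only to each other, so both actions are optimal in them. For every other state that can occur at time $n+1$, put all weight on $n+1$.

Action $1$ is now optimal at every $s$ with $G_s(c)>2\theta$. If $\phi$ is clocked, it is strictly optimal there for any weights. Let $\pi^*$ be an optimal policy that plays $1$ in these states. Under any policy, the probability of playing $n$ zeros and reaching $s$ is at most $\bar g_s$. Therefore
$$V^{\pi^*}\le\gamma^n\big(\tfrac12+\tfrac12Z(c)\big)\le0.55\gamma^n\le V^\Pi-\tfrac1{10}.$$

**(ii)** Let $\mu$ be the law of $s_{n+1}$ under uniform exploration. Since $\phi$ is clocked, playing a fixed string $c$ at times $1,\dots,n$ is a policy $\pi_c$ on $\mathcal S$. Let $d_c$ be its law of $s_{n+1}$ in the surrogate.

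The average of $d_c$ over $c$ is the surrogate's law under uniform actions, which is $\mu$ by the induction in Lemma 2. So $\sum_sd_c(s)/\mu(s)$ has average at most $M$. Let $C_\phi$ be the set of $c$ for which this sum is at most $2M$.

Define $r_{n+2}:=[\![a_1\dots a_n\notin C]\!]$. Then $V^\Pi=\gamma^n$ and $v^*\le\gamma^n$. The mean reward in state $s$ at time $n+1$ is at least $1-M2^{-n}/\mu(s)$. For $c\in C\cap C_\phi$ we thus have $V^{\pi_c}=0$ and
$$v^*-v^{\pi_c}\le2M^22^{-n}\le2^{-n/2}.$$

**(iii)** With $\mu$ as in (ii), call $s$ *heavy* if $\mu(s)>2M2^{-n}$. The other states have total mass at most $2M^22^{-n}\le\frac12$. Let $C_\phi$ be the set of observation strings $o_1\dots o_n$ after which a heavy state can occur at time $n+1$.

Let action $a_{n+1}=0$ pay $\frac12$, and let action $1$ pay $[\![o_1\dots o_n\notin C]\!]$. In a heavy state, the observations lie in $C$ with conditional probability less than $\frac12$, so action $1$ is strictly optimal. Take a history with observations in $C\cap C_\phi$ that ends in a heavy state. There the surrogate's choice earns $0$ and $\Pi$ earns $\frac12$. ∎

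**Discussion.** Let $\Phi$ consist of all maps with at most $M$ states that have a description of at most $M-3$ bits in some fixed language. The extreme map of [Hut14, Thm. 11] for accuracy $\frac1{20}$ has $O(n^6)$ states and works for all behavior policies and weights. By (i), in some environment it cannot belong to $\Phi$, so its description length is exponential in the horizon. In the same environment, Theorem 6 provides a polynomial-size automaton for each single behavior policy used in the proof.

Part (ii) explains the tiny bonus in Section 6. A small clocked map may be unable to separate good from bad policies by more than an exponentially small margin. Theorem 5 needs no such precision, because it specifies how nearly tied actions are mixed.

## 8 Discussion

**Summary.** For a given reactive behavior policy with full exploration, a state map need not represent a value function for its surrogate MDP to produce a good start value. Any features that support a good policy can be fed into a polynomial-size randomized automaton, after which exact planning in the surrogate does as well as that policy, up to $\varepsilon$. The value-based maps of [Hut14] buy an additional property, validity for all data distributions, and this property can be exponentially expensive.

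**Outlook.** Several questions remain.

- The table $\beta$ comes from Brouwer's theorem. We do not know whether a natural learning rule that updates $q$ and $\beta$ together reaches a fixed point. Theorem 5(i) would certify any table at which it stops.
- Our theorems concern the exact surrogate. Relevant states may be exponentially rare under $b$, so polynomial sample bounds will require coverage assumptions or active exploration.
- The automaton in Theorem 6 is randomized. Can it be made deterministic?
- Theorem 8(iii) uses a suboptimal comparison policy. If $\Pi^*$ itself is cheap, can the action gap in Theorem 1 be dropped while retaining $\varepsilon$-optimality at all histories?
- We have not optimized the powers of $H$ and $1/\varepsilon$.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $P,\ p$ | environment, surrogate MDP |
| $V^\pi,\ v^\pi$ | start value of $\pi$ in $P$ and in $p$ |
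| $H,\ L$ | horizon $1/(1-\gamma)$, depth of the automaton |
| $\psi,\ x_t,\ m$ | feature map, current feature, number of features |
| $\xi_t$ | sequence of features and actions up to $x_t$ |
| $\phi,\ s_t,\ K$ | state map, current state, kernel of the automaton |
| $b,\ \rho,\ P_B$ | behavior policy, lower bound on its action probabilities, its law |
| $\Pi,\ \beta$ | comparison policy, table of action probabilities |
| $y,\ z$ | rounded log-likelihood ratios of $\Pi$ and $\beta$ against $b$ |
| $u,\ \ell$ | core, label |
| $\alpha,\ \delta,\ J$ | per-step tolerance, grid width, largest counter increment |
| $\eta,\ \kappa$ | probabilities of scrambling and of move 1 |
| $\sigma,\ T,\ \tau$ | threshold for informative times, last informative time, greediness margin |
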